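# Stable Canonical Sorting and the Price of Identifiability in Graphon Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphons are determined only up to relabeling, so graphs must be aligned before they can be compared or averaged. Scalable methods sort each graph separately and then use the mean squared error (MSE) in place of the Gromov–Wasserstein (GW) distance. We determine what this replacement costs. We construct a sorting rule, driven by a shared random seed, under which any two weighted graphs at GW distance $\varepsilon$ have expected MSE at most $\varepsilon$ times a polylogarithmic factor. The rule needs no structural assumption, and the exponent of $\varepsilon$ is optimal. We then find minimax rates, up to logarithms, for estimating a canonical version of a graphon as an ordinary function. For piecewise Lipschitz graphons with $K\ge2$ pieces, the rate is $\sqrt{K/n}$, as in squared GW distance. For Lipschitz graphons with separated rows, it is $n^{-2/3}$, although squared GW error $(\log n)/n$ is attainable.

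## 1 INTRODUCTION

Collections of networks often share a generating mechanism while having no nodes in common. A graphon describes such a mechanism by a function on the unit square. Since relabeling the latent space does not change the model, two accurate estimates of one graphon can be very different functions.

There are two usual remedies. The first aligns graphs to one another through the GW distance (Xu et al., 2021; Xia et al., 2023). The second puts each graph in a standard order and compares entries directly. Scalable Implicit Graphon Learning (SIGL), by Azizpour et al. (2025), takes the second route, using a graph neural network as the sorter. Its error bound contains the sorting error $\tau$ as an uncontrolled term. In experiments, a pretrained sorter transfers between graphons, but the method fails on $|x-y|$ and $1-|x-y|$.

These findings raise two questions. *Can one sorting rule, applied to each graph in isolation, align all pairs of similar graphs? How much statistical accuracy is lost by requiring a common order?*

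Our contributions are the following.

1) We construct a sorting rule with expected MSE $\tilde O(\varepsilon)$ between any two graphs at GW distance $\varepsilon$, where $\tilde O$ hides logarithms. For graphs of equal size, it returns permutations (Theorem 1).

2) We show that every sorting rule has MSE $\Omega(\varepsilon)$ on some such pair (Proposition 1). Aligning the pair jointly gives $\varepsilon^2$.

3) We obtain a canonical form for all piecewise Lipschitz graphons that can be estimated at the optimal rate (Theorem 2).

4) We show that a common order has a polynomial statistical cost for Lipschitz graphons. The exact exponent is $2/3$ on a class containing both failure cases of SIGL (Theorem 3).

**Related works.** The classical canonical graphon orders nodes by degree and requires a strictly monotone degree function (Bickel and Chen, 2009; Chan and Airoldi, 2014). Recent methods sort several graphs jointly (Sogan and Rebafka, 2026a), use rooted motifs (Sogan and Rebafka, 2026b), or optimize a spectral criterion (Sabanayagam et al., 2026). The minimax theory of Gao et al. (2015) and Klopp et al. (2017) concerns edge probabilities or graphons up to relabeling.

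The closest general results are qualitative. Orbanz and Szegedy (2016) choose a representative of every graphon in a Borel way. Dym et al. (2024) rule out continuous canonicalization for permutations of point clouds and restore continuity with weighted frames. Dong et al. (2023) study the instability of graph canonization. None of these works gives a quantitatively stable ordering of arbitrary graphs. For the ordinary Wasserstein distance, Mérigot et al. (2020) obtain a Hölder-stable parametrization from transport maps.

Several tools are borrowed. Identifying nodes by their edges to a few landmarks goes back to Babai et al. (1980), and random landmarks appear in Babai (1981) and Arora et al. (2002). We use correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007), and our shared seed follows replicable learning (Impagliazzo et al., 2022). The allocation of positions in Step 3 is related to the assignment problem of Berger et al. (2022). The continuous passage from an order to its reverse in Theorem 3 is in the spirit of Brenier's (1989) generalized flows.

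## 2 BACKGROUND

**Graphon.** A graphon is a symmetric measurable function $\omega:[0,1]^2\to[0,1]$. To sample a graph $G_n$, draw independent uniform variables $\eta_1,\dots,\eta_n$, and join each pair $i<j$ independently with probability $\omega(\eta_i,\eta_j)$. We write $\|\cdot\|$ for $L^2$ norms and $\omega^\varphi(x,y)=\omega(\varphi(x),\varphi(y))$.

**Weighted graphs.** A weighted graph $G=(V,\mu,A)$ has a finite node set $V$, a probability vector $\mu$, and a symmetric matrix $A$ with entries in $[0,1]$. A *layout* is a measurable map $\varphi:[0,1]\to V$ with law $\mu$. It represents $G$ by the step graphon $A^\varphi$. An $n\times n$ matrix is given uniform node weights, so that $\|A\|^2=n^{-2}\sum_{i,j}A(i,j)^2$. A permutation is then a special kind of layout.

**GW distance.** The GW distance is $\delta(\omega,\omega')=\inf_\varphi\|\omega^\varphi-\omega'\|$, where $\varphi$ ranges over measure-preserving bijections. It can equivalently be defined through couplings (Lovász, 2012, Theorem 8.13). For $G=(V,\mu,A)$ and $G'=(V',\nu,B)$,
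$$\delta(G,G')^2=\min_\gamma\sum_{v,w,v',w'}\big(A(v,v')-B(w,w')\big)^2\gamma(v,w)\gamma(v',w'),$$
where $\gamma$ couples $\mu$ and $\nu$.

**Distances between laws.** We use the total variation distance $\mathrm{TV}$ and the Hellinger distance $H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. They satisfy $\mathrm{TV}\le H$. Unnormalized Euclidean and Frobenius norms are written $|\cdot|$.

## 3 STABLE CANONICAL SORTING

Section 3.1 describes the rule, and Section 3.2 states its guarantees.

### 3.1 Sorting a graph in isolation

A *sorting rule* assigns a layout $\varphi$ to each graph $G$ as a function of a random seed. All graphs use the same seed. We write $S(G)=A^\varphi$.

**Problem 1.** *Find a sorting rule for which $\mathbb E\|S(G)-S(G')\|^2$ is small whenever $\delta(G,G')$ is small.*

We use a *shared sampler*, constructed in Lemma 1. It draws a sequence from a prescribed law, one block at a time. Nearby laws tend to produce identical initial blocks.

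**Step 1: Landmarks and signatures.** Let $X=(X_1,X_2,\dots)$ be independent nodes with law $\mu$, called landmarks. A *signature* of a node $v$ is a sequence of independent bits, the $i$-th of which has mean $(1+2A(v,X_i))/4$. Its *level-$\ell$* part consists of the first $2^\ell-1$ bits.

Fix $X$ and draw $v\sim\mu$. For a string $t$ of level $\ell$, let $p(t)$ be its probability, $\mu_t$ the posterior law of $v$, and $t^-$ its prefix of level $\ell-1$. Define a matrix $\Delta$ by
$$\Delta(\varnothing,\cdot)=\mu,\qquad \Delta(t,\cdot)=\sqrt{p(t)}\,(\mu_t-\mu_{t^-}).$$
This is a Haar-type transform adapted to the signatures. We use two kinds of features:

- $\Psi_j$ is the matrix $\Delta A\Delta^\top$, restricted to strings of level at most $j$.
- $\Phi_{\ell,i}$ is the entrywise square root of the joint law of $2^i$ level-$\ell$ signatures of $v$, drawn independently given $v$.

Both are indexed by strings, so features of different graphs lie in the same space.

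**Step 2: Choosing the landmarks.** With independent standard Gaussian vectors $Z_j$, define the *transcript* $T=(T_0,T_1,\dots)$ by
$$T_j=\Big(2^j\Psi_j,\ \big(2^{\,j-(\ell+i)/2}\,\Phi_{\ell,i}\big)_{0\le\ell\le j,\ 0\le i\le 2j}\Big)+Z_j.\tag{1}$$
The rule generates $(X,T)$ in reverse order. It first draws $T$ from its marginal law with the shared sampler. It then draws $X$ from its conditional law given $T$, using further randomness from the seed. For each individual graph, the landmarks are still independent with law $\mu$.

**Step 3: Placing the nodes.** To obtain a layout, treat the point $x\in[0,1]$ as the source of randomness of another shared sampler. It draws a signature from $p$, level by level, with prefixes $t_\ell(x)$. Using further digits of $x$, draw $\varphi(x)$ from the posterior given this signature.

To obtain a permutation of an $n\times n$ matrix, let $g$ be the least integer with $2^g\ge6(1+\log n)$. For each $d\ge1$, a fresh shared sampler draws, for every node $v$, a string $c_d(v)$ from the law of its level-$dg$ signature. The *cell* of $v$ at depth $d$ is $(c_1(v),\dots,c_d(v))$.

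The positions $1,\dots,n$ start in the root cell and are passed down the tree of cells. A child cell $c$ with $n_c$ nodes issues tickets $(c,1),\dots,(c,n_c)$. The positions held by its parent are processed in increasing order. Each takes the available ticket of highest priority and moves to the child that issued it. The priorities are independent uniform variables in the seed, one for each position and possible ticket.

The partition into cells eventually stabilizes. Positions and nodes within each final cell are then matched in index order. We write $\pi_A(i)$ for the node at position $i$.

**Complexity analysis.** The rule is not efficient. For a graph with $N$ nodes, the law of $T_j$ is a mixture over as many as $N^{2^j}$ landmark choices. A polynomial-time rule satisfying Theorem 1(b) would give a randomized polynomial-time test for graph isomorphism.

### 3.2 Optimal stability

**Theorem 1 (Stable sorting).** *Let $0<\varepsilon\le1$ and $L=\log(eN/\varepsilon)$. There is an absolute constant $C$ for which the following hold.*

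*(a) If $G$ and $G'$ have at most $N$ nodes and $\delta(G,G')\le\varepsilon$, then*
$$\mathbb E\|S(G)-S(G')\|^2\le C\varepsilon L^6.$$
*The same bound holds if the graphs instead have the same matrix and their node weights satisfy $H(\mu,\nu)\le\varepsilon$.*

*(b) If $A,B\in[0,1]^{n\times n}$ are symmetric, $N=n$, and $\delta(A,B)\le\varepsilon$, then*
$$\mathbb E\|A^{\pi_A}-B^{\pi_B}\|^2\le C\varepsilon L^9.$$

The rule does not depend on $\varepsilon$. Letting $\varepsilon\to0$ shows that isomorphic graphs almost surely have the same output, so (b) is a canonical labeling. If two simple graphs become isomorphic after $k\ge1$ edge edits, their canonical adjacency matrices differ in $O(n\sqrt k\log^9 n)$ entries in expectation.

The proof balances two effects. Up to logarithms, the transcripts diverge by stage $j$ with probability at most $2^j\varepsilon$. If they agree through stage $j$, the outputs are within squared distance $2^{-j}$, even when the two graphs have chosen unrelated landmarks. Each stage therefore contributes about $\varepsilon$.

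**Proposition 1 (Optimality).** *There is $c>0$ such that, for every sorting rule, every $0<\varepsilon\le1$, and every $n$ divisible by four, some symmetric $A,B\in[0,1]^{n\times n}$ satisfy*
$$\delta(A,B)\le\varepsilon,\qquad \mathbb E\|S(A)-S(B)\|^2\ge c\varepsilon.$$

Appendices A and B contain the proofs.

## 4 ESTIMATING A CANONICAL GRAPHON

A *canonical form* on a class $\mathcal F$ assigns to each $\omega\in\mathcal F$ a seed-dependent graphon $S(\omega)$ with $\delta(S(\omega),\omega)=0$. Graphons at distance zero must almost surely receive the same output. The seed is independent of the data and is available to the estimator.

**Problem 2.** *Determine the labeled minimax risk*
$$R_n(\mathcal F)=\inf_{S,\hat f}\ \sup_{\omega\in\mathcal F}\ \mathbb E\|\hat f(G_n)-S(\omega)\|^2.$$

This is the loss in the analysis of SIGL, with the most favorable choice of which representative counts as true. When it is small, estimates computed separately from different graphs can be compared or averaged pointwise.

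Let $\mathcal P(K,\Lambda)$ consist of the graphons for which $[0,1]$ splits into at most $K$ intervals such that $|\omega(x,y)-\omega(x',y)|\le\Lambda|x-x'|$ whenever $x,x'$ lie in the same interval. It includes all block models with $K$ blocks. From now on, $n\ge2$, and constants may depend on $\Lambda$ and on the parameter $\kappa$ below.

**Theorem 2 (Piecewise Lipschitz graphons).** *For $2\le K\le n$,*
$$c\sqrt{K/n}\ \le\ R_n(\mathcal P(K,\Lambda))\ \le\ C\sqrt{K/n}\,\log^7n.$$
*The upper bound also holds for $K=1$. It is attained with one canonical form that does not depend on $n$, $K$, or $\Lambda$.*

The lower bound already holds for squared GW loss, so identifiability costs at most logarithmic factors here. Smooth graphons behave differently. Let $\mathcal S(\Lambda,\kappa)$ consist of those $\omega\in\mathcal P(1,\Lambda)$ with *separated rows*:
$$\|\omega(x,\cdot)-\omega(x',\cdot)\|\ge\kappa|x-x'|\quad\text{for all }x,x'.$$

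**Theorem 3 (Separated rows).** *For $\Lambda\ge2$ and $0<\kappa\le1/4$,*
$$c\,n^{-2/3}\ \le\ R_n(\mathcal S(\Lambda,\kappa))\ \le\ C\,n^{-2/3}\log^2n.$$
*In the upper bound, the canonical form depends on $n$, and both it and the estimate are $2\Lambda$-Lipschitz in each variable. The lower bound remains valid when the $n$ nodes are divided among several observed graphs.*

This class contains $xy$, $|x-y|$, and $1-|x-y|$. Its squared GW risk is $O((\log n)/n)$ by Klopp et al. (2017, Corollary 3.6). Thus no sorter, however expressive, attains the GW rate in labeled loss. The only ambiguity in this class is reversal of the latent order, and that single binary choice causes the whole loss.

**Table 1.** Minimax rates, up to logarithmic factors.

| Class | Squared GW loss | Labeled MSE |
|---|---|---|
| Piecewise Lipschitz, $K\ge2$ | $\sqrt{K/n}$ | $\sqrt{K/n}$ |
| Lipschitz with separated rows | at most $n^{-1}$ | $n^{-2/3}$ |
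| All Lipschitz graphons | at most $n^{-1}$ | between $n^{-2/3}$ and $n^{-1/2}$ |

Appendices B and C contain the proofs.

## 5 CONCLUSION

A single sorting rule can replace pairwise GW alignment for all weighted graphs. Up to logarithms, the worst-case cost is a square root of the squared error. For estimation, the cost is at most logarithmic for piecewise Lipschitz graphons with at least two pieces, and polynomial for Lipschitz graphons.

These results describe what is possible without limits on computation. They do not show that a neural network can learn the rule. We also leave open the exact exponent for the full Lipschitz class.

# Supplementary Materials

## A Stability Analysis

### A.1 Definitions

- Primes refer to the second graph, $G'=(V',\nu,B)$.
- $a(v)=A(v,\cdot)\in L^2(\mu)$ and $b(w)=B(w,\cdot)\in L^2(\nu)$ are the rows.
- $y_\ell(v)=(A(v,X_i))_{i<2^\ell}$ lists the entries between $v$ and the first landmarks.
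- $J=\lceil\log_2(1/\varepsilon)\rceil$ and $r_\ell=12\sqrt{L/2^\ell}$. Thus $J+1\le CL$ and $\varepsilon/2\le2^{-J}\le\varepsilon$.
- For $y\in[0,1]^m$, $P_y$ is the law of independent bits with means $(1+2y_i)/4$.

For a single bit, direct calculation gives $(y-y')^2/6\le H^2\le(y-y')^2/2$. Hence
$$H(P_y,P_{y'})\le|y-y'|,\qquad \sum\sqrt{P_yP_{y'}}\le\prod_i\Big(1-\frac{(y_i-y_i')^2}{12}\Big)\le e^{-|y-y'|^2/12}.\tag{A.1}$$

Landmark sequences $X,X'$ are *$j$-matched* if, for all $\ell\le j$ and $i\le2j$,
$$|\Psi_j-\Psi_j'|\le4\sqrt L\,2^{-j/2},\qquad |\Phi_{\ell,i}-\Phi'_{\ell,i}|\le4\sqrt L\,2^{\ell+i/2-j}.\tag{A.2}$$

### A.2 Background

**Lemma 1 (Shared sampler).** *Consider laws on $\prod_{i\ge0}E_i$, where each $E_i$ is finite or Euclidean, with positive finite-dimensional densities. There are random sequences $T^P\sim P$, all on one standard probability space, such that*
$$\Pr[T^P_{\le j}\ne T^Q_{\le j}]\le4\sum_{i\le j}\mathrm{TV}(P_{\le i},Q_{\le i}).$$

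*Proof.* For each $i$, take an independent unit Poisson process on $E_i\times\mathbb R_+^2$. To sample from a density $f$, choose the point $(t,u,s)$ with $u<f(t)$ and smallest $s$, and return $t$. Two densities $f,f'$ choose the same point with probability
$$\frac{\int\min(f,f')}{\int\max(f,f')}\ge1-2\,\mathrm{TV}(f,f').$$
Apply this successively to the conditional densities. The probability that the first disagreement occurs in block $i$ is at most
$$2\int\mathrm{TV}\big(P_i(\cdot\mid t),Q_i(\cdot\mid t)\big)\,dP_{<i}(t)\le2\,\mathrm{TV}(P_{\le i},Q_{\le i})+2\,\mathrm{TV}(P_{<i},Q_{<i}).$$
Sum over $i\le j$. ∎

**Lemma 2 (Collisions).** *Let $(U,T)$ and $(U',T')$ be coupled arbitrarily. Suppose $U,U'$ have laws $\alpha,\beta$, each on at most $M$ points, and $T,T'$ have conditional densities $f_u,f'_{u'}$. For any set $\mathcal B$ of pairs,*
$$\Pr[T=T',\,(U,U')\in\mathcal B]\le\sum_{(u,u')\in\mathcal B}\sqrt{\alpha(u)\beta(u')}\int\sqrt{f_uf'_{u'}}.$$
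*Moreover, $\sum_{u,u'}\sqrt{\alpha(u)\beta(u')}\le M$.*

*Proof.* The law of $T$ restricted to the event $\{U=u,U'=u',T=T'\}$ is dominated by both $\alpha(u)f_u$ and $\beta(u')f'_{u'}$. It is therefore dominated by their geometric mean. The last claim follows from Cauchy–Schwarz. ∎

**Lemma 3 (Signatures locate nodes).** *Suppose $G$ has at most $N^2$ nodes and the landmarks have law $\mu$. Draw $v$ from any fixed prior. For $\ell\ge1$, draw $\tilde v$ from the corresponding posterior given the level-$(\ell-1)$ signature of $v$. Then*
$$\Pr[\|a(v)-a(\tilde v)\|>r_\ell]\le\varepsilon^2.$$

*Proof.* The case $\ell=1$ holds because $r_1>1$. For $\ell\ge2$, the signature has $m\ge2^{\ell-2}$ bits. Condition on $X$ and apply Lemma 2, with $T=T'$ equal to this signature. Averaging the product in (A.1) over $X$ bounds the probability by $N^2e^{-mr_\ell^2/12}\le N^2e^{-3L}\le\varepsilon^2$. ∎

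We will split the vector $f=a(v)-a(\tilde v)$ as $f^\flat+f^\sharp$, where $f^\flat$ is its projection onto the ball of radius $r_\ell$. Since $\|f\|\le1$,
$$\|f^\flat\|\le r_\ell,\qquad\|f^\sharp\|=(\|f\|-r_\ell)_+\le\mathbf 1\{\|f\|>r_\ell\}.$$
With prior $\mu$, every string $t$ of level $\ell\ge1$ satisfies
$$(\Delta A)(t,\cdot)=\sqrt{p(t)}\;\mathbb E[f\mid t,X].\tag{A.3}$$
Also, $\Delta$ is a contraction from $L^2(\mu)$ to Euclidean space, because martingale increments are orthogonal.

**Lemma 4 (Stability of transcripts).** *Under either hypothesis of Theorem 1(a), for $j\le J$,*
$$\Pr[T_{\le j}\ne T'_{\le j}]\le C2^j\varepsilon L.$$

*Proof.* By Lemma 1, it suffices to prove this bound for the total variation distance between the two laws.

If $\delta(G,G')\le\varepsilon$, lift both graphs to $V\times V'$, weighted by an optimal coupling. This does not change the transcript laws. We may therefore assume a common set of at most $N^2$ nodes and one of two cases:

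- (i) $\mu=\nu$ and $\|A-B\|_{L^2(\mu\otimes\mu)}\le\varepsilon$;
- (ii) $A=B$ and $H(\mu,\nu)\le\varepsilon$.

Put $m=2^j-1$. Use the same landmarks in both graphs, and let $\bar{\mathbb E}$ denote integration against $\min(\mu^{\otimes m},\nu^{\otimes m})$. This measure has mass at least $1-m\varepsilon$ and is dominated by both landmark laws.

*The features $\Phi$.* Let $h_{\ell,i}$ be the Hellinger distance between the two joint laws of a node and its $2^i$ level-$\ell$ signatures. Then
$$|\Phi_{\ell,i}-\Phi'_{\ell,i}|\le h_{\ell,i},\qquad\bar{\mathbb E}\,h_{\ell,i}^2\le2^{\ell+i}\varepsilon^2.\tag{A.4}$$
The second inequality follows from (A.1) in case (i). In case (ii), $h_{\ell,i}=H(\mu,\nu)$.

*The features $\Psi$.* Restricting to levels at most $j$, write
$$\Psi_j-\Psi_j'=(\Delta-\Delta')A\Delta^\top+\Delta'(A-B)\Delta^\top+\Delta'B(\Delta-\Delta')^\top.$$
The middle term has norm at most $\varepsilon$. By symmetry, it remains to treat the first term, whose squared norm is at most
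$$\sum_t\|((\Delta-\Delta')A)(t,\cdot)\|^2_{L^2(\mu)}.\tag{A.5}$$
Level zero contributes at most $4\varepsilon^2$.

Fix $\ell\ge1$, and consider the two laws
$$P(v,\tilde v,t)=p(v,t)\,\mu_{t^-}(\tilde v),\qquad Q(v,\tilde v,t)=p'(v,t)\,\nu_{t^-}(\tilde v).$$
Replacing $p$ by $p'$ in $P$ costs $h_{\ell,0}$ in Hellinger distance. Replacing the posterior next costs $H(p'(t^-)\mu_{t^-},\,p'(t^-)\nu_{t^-})$. This is at most $2h_{\ell,0}$, by the triangle inequality through $p(t^-)\mu_{t^-}$. Thus $H(P,Q)\le3h_{\ell,0}$.

For nonnegative vectors with $|\alpha|\ge|\beta|>0$,
$$\sum_k\Big|\frac{\alpha_k^2}{|\alpha|}-\frac{\beta_k^2}{|\beta|}\Big|\le\frac{|\alpha-\beta|\,|\alpha+\beta|}{|\alpha|}+|\beta|^2\Big(\frac1{|\beta|}-\frac1{|\alpha|}\Big)\le3|\alpha-\beta|.$$
For each $t$, apply this to $\sqrt{P(\cdot,\cdot,t)}$ and $\sqrt{Q(\cdot,\cdot,t)}$ to control the contribution of $f^\flat$. Use Jensen's inequality for $f^\sharp$. By (A.3), the level-$\ell$ part of (A.5) is
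$$\sum_t\Big\|\sqrt{p(t)}\,\mathbb E_P[f\mid t]-\sqrt{p'(t)}\,\mathbb E_Q[f\mid t]\Big\|^2\le C\Big(r_\ell^2h_{\ell,0}^2+\mathbb E_P\|f^\sharp\|^2+\mathbb E_Q\|f^\sharp\|^2\Big).$$

Now apply $\bar{\mathbb E}$. The first term in parentheses is at most $144L\varepsilon^2$ by (A.4). Lemma 3 bounds the second by $\varepsilon^2$. In case (ii), it also bounds the third, using the prior $\nu$. In case (i),
$$\|f^\sharp\|\le(\|b(v)-b(\tilde v)\|-r_\ell)_++\|a(v)-b(v)\|+\|a(\tilde v)-b(\tilde v)\|.$$
Both nodes have law $\mu$ under $Q$, so Lemma 3 for $G'$ bounds the third term by $9\varepsilon^2$. Summing over levels gives $\bar{\mathbb E}|\Psi_j-\Psi_j'|^2\le CL^2\varepsilon^2$.

*The transcripts.* By (1), the squared distance between the conditional means of $T_{\le j}$ and $T'_{\le j}$ has $\bar{\mathbb E}$-integral at most $C4^jL^2\varepsilon^2$. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. The transcript laws are therefore within $m\varepsilon+C2^jL\varepsilon$. ∎

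For the next lemma, let $\tau_\ell^2$ be the probability in Lemma 3 conditional on $X$, with prior $\mu$. Put $\Gamma=\sum_{\ell=1}^{J+1}(\tau_\ell+\tau'_\ell)$. Then $\mathbb E\Gamma^2\le CL^2\varepsilon^2$.

**Lemma 5 (From features to layouts).** *If $X,X'$ are $j$-matched, where $j\le J$, then their layouts satisfy*
$$\|A^\varphi-B^{\varphi'}\|\le CL^{7/4}2^{-j/2}+C\Gamma.$$

*Proof.* Lemma 1 and (A.2) give, for $\ell\le j$,
$$\operatorname{Leb}\{x:t_\ell(x)\ne t'_\ell(x)\}\le C\sqrt L\,2^{\ell-j}.\tag{A.6}$$
For a vector $u$ indexed by strings, define
$$(R_\ell u)(x)=\frac{u(t_\ell(x))}{\sqrt{p(t_\ell(x))}},\qquad R=\sum_{\ell\le j}R_\ell.$$
Each $R_\ell$ is an isometry on the coordinates of level $\ell$, so $\|R\|_{\rm op}\le\sqrt{j+1}$. By telescoping, $R\Delta$ takes the posterior mean given $t_j(x)$. In particular, it is a contraction.

The kernel of $R\Psi_jR^*$ is $\mu_{t_j(x)}^\top A\mu_{t_j(y)}$. Replacing one node at a time by its posterior and using Jensen's inequality gives
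$$\|A^\varphi-R\Psi_jR^*\|\le2(r_{j+1}+\tau_{j+1}).$$
The analogous bound holds for $G'$. Next,
$$R\Psi_jR^*-R'\Psi_j'R'^*=(R-R')\Psi_jR^*+R'(\Psi_j-\Psi'_j)R^*+R'\Psi'_j(R-R')^*.$$
The middle term has Hilbert–Schmidt norm at most $4(j+1)\sqrt L\,2^{-j/2}$. Since $R\Delta$ is a contraction, the first term has norm at most
$$\sum_{\ell=1}^j\|(R_\ell-R'_\ell)\Delta A\|_{L^2(\operatorname{Leb}\otimes\mu)}.$$

Split $\Delta A$ by using $f=f^\flat+f^\sharp$ in (A.3). The $f^\sharp$ part contributes at most $2\tau_\ell$. With $d(t)=\mathbb E[f^\flat\mid t,X]$, the other part is the function
$$\big[d(t_\ell(x))-d(t'_\ell(x))\big]+\Big(1-\sqrt{p/p'}\,(t'_\ell(x))\Big)d(t'_\ell(x)).$$
Since $\|d(t)\|\le r_\ell$, its squared norm is at most
$$Cr_\ell^2\big(\operatorname{Leb}\{t_\ell\ne t_\ell'\}+|\Phi_{\ell,0}-\Phi'_{\ell,0}|^2\big)\le CL^{3/2}2^{-j}.$$
Here we used (A.6), (A.2), and $|\Phi-\Phi'|^2\le\sqrt2\,|\Phi-\Phi'|$. Sum the norms over $\ell$. The third term is treated symmetrically. ∎

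**Lemma 6 (Ticket allocation).** *Run the allocation of Step 3 within one parent cell twice, with the same priorities. Let the position sets be $I,I'$ and the ticket sets be $K,K'$, where $\#I=\#K\le n$ and $\#I'=\#K'\le n$. The expected number of common positions receiving different tickets is at most*
$$(1+\log n)D,\qquad D=\#(I\triangle I')+\#(K\triangle K').$$

*Proof.* Process $I\cup I'$ in increasing order, and track the symmetric difference of the two sets of available tickets. A position present in only one run increases its size by at most one.

A common position makes different choices only if the best ticket in the union belongs to the symmetric difference. That ticket is then removed, while the other choice adds at most one element. Thus common positions do not increase the size, which never exceeds $D$.

If $s$ tickets remain in the first run, a common position makes different choices with probability at most $D/s$. Each value of $s$ occurs at most once. ∎

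### A.3 Theorem 1(a) proof

Let $j^*$ be the largest $j\le J$ with $T_{\le j}=T'_{\le j}$, and set $j^*=-1$ if there is none. By Lemma 4,
$$\mathbb E\,2^{-j^*}\le2^{-J}+\sum_{j=0}^J2^{1-j}\Pr[j^*<j]\le C\varepsilon L^2.\tag{A.7}$$

Consider one scaled feature in (1) of level $\ell$, counting $\Psi_j$ as level $j$. It takes at most $N^{2^\ell}$ values. Unit Gaussian densities whose means are at distance $s$ satisfy $\int\sqrt{ff'}=e^{-s^2/8}$. By Lemma 2, the probability that the noisy features agree while their means are more than $4\sqrt{2^\ell L}$ apart is at most
$$N^{2^\ell}e^{-2\cdot2^\ell L}\le\varepsilon^2.$$
Undoing the scaling gives the thresholds in (A.2). There are at most $CL^3$ features through stage $J$. Hence, outside an event of probability $CL^3\varepsilon^2$, the landmarks are $j^*$-matched whenever $j^*\ge0$.

Outside that event, Lemma 5 gives
$$\|S(G)-S(G')\|^2\le CL^{7/2}2^{-j^*}+C\Gamma^2.$$
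This also holds when $j^*=-1$, because the left side is always at most one. Taking expectations and using (A.7) proves (a). ∎

### A.4 Theorem 1(b) proof

Write $\pi=\pi_A$ and $\sigma=\pi_B$, and let $\varphi,\varphi'$ be the layouts from part (a). The map $\psi=\sigma\pi^{-1}\varphi$ is another layout of $B$. Changing one argument at a time gives
$$\|A^\pi-B^\sigma\|=\|A^\varphi-B^\psi\|\le\|A^\varphi-B^{\varphi'}\|+2\zeta,\qquad\zeta^2=\int\|b(\psi(x))-b(\varphi'(x))\|^2dx.$$
By part (a), it suffices to show that $\mathbb E\zeta^2\le C\varepsilon L^9$.

Outside an event of probability $CL\varepsilon^2$, the landmarks $X'$ satisfy, for all $w,\tilde w$ and $\ell\le J$,
$$|y'_\ell(w)-y'_\ell(\tilde w)|^2\le192L\ \Longrightarrow\ \|b(w)-b(\tilde w)\|^2\le784L\,2^{-\ell}.\tag{A.8}$$
This is trivial for $\ell=0$. For $\ell\ge1$, the inequality $e^{-s}\le1-s/2$ on $[0,1]$ gives
$$\mathbb E\,e^{-|y'_\ell(w)-y'_\ell(\tilde w)|^2}\le e^{-2^\ell\|b(w)-b(\tilde w)\|^2/4}.$$
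By Markov's inequality, each pair violates (A.8) with probability at most $e^{-4L}$, and a union bound applies.

Now fix $j$-matched landmarks satisfying (A.8), with $j\le J$. We show that $\mathbb E\zeta^2\le CL^72^{-j}$ over the randomness of Step 3.

**Cell sizes are close.** Fix $\ell\le j$. Apply Lemma 1 to repeated level-$\ell$ signatures, in blocks of $1,1,2,4,\dots$ copies. Then draw nodes $v,w$ from their posteriors, so that each is uniform. Let $i^*$ be the largest $i\le2j$ for which the first $2^i$ copies agree, or $-1$ if there is none. By (A.2),
$$\Pr[i^*<i]\le C\sqrt L\,2^{\ell+i/2-j},\qquad\text{so}\qquad\mathbb E\,2^{-i^*/2}\le CL^{3/2}2^{\ell-j}.$$
Lemma 2 and (A.1) give
$$\Pr\big[i^*\ge i,\ |y_\ell(v)-y'_\ell(w)|>6\sqrt{L/2^i}\big]\le ne^{-3L}\le\varepsilon^2.$$
This coupling therefore satisfies $\mathbb E\min(1,|y_\ell(v)-y'_\ell(w)|)\le CL^22^{\ell-j}$.

Take $\ell=dg$, and make the coupling independent of the cell samplers. Vectors at earlier levels are subvectors of $y_\ell$. By Lemma 1 and (A.1), the depth-$d$ cells of $v$ and $w$ differ with probability at most $4d\,|y_\ell(v)-y'_\ell(w)|$. Hence
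$$\mathbb E\sum_{c\text{ of depth }d}|n_c-n'_c|\le CnL^32^{dg-j}.$$

**Few positions change cells.** Let $e_d$ be the expected number of positions whose depth-$d$ cells differ in the two runs. Apply Lemma 6 in every parent cell, conditionally on all node cells and all earlier allocations. For $(d+1)g\le j$,
$$e_{d+1}\le e_d+(1+\log n)\big(2e_d+CnL^32^{(d+1)g-j}\big).$$
Since $e_0=0$ and $2^g\ge6(1+\log n)$, induction gives
$$e_d\le CnL^42^{dg-j}.\tag{A.9}$$

**Rows are close.** Draw $x$ uniformly, and put $v=\varphi(x)$, $w=\psi(x)$, and $\tilde w=\varphi'(x)$. The nodes $v,w$ occupy the same uniformly distributed position. Let $\ell^*$ be the largest $\ell=dg\le j$ for which $v,w$ share their depth-$d$ cell and $t_\ell(x)=t'_\ell(x)$.

By (A.6) and (A.9), $\Pr[\ell^*<\ell]\le CL^42^{\ell-j}$ for each multiple $\ell\le j$ of $g$. Since $2^g\le12L$, it follows that
$$\mathbb E\,2^{-\ell^*}\le CL^62^{-j}.$$
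Outside an event of probability $CL\varepsilon^2$,
$$|y_{\ell^*}(v)-y'_{\ell^*}(w)|^2\le48L,\qquad|y_{\ell^*}(v)-y'_{\ell^*}(\tilde w)|^2\le48L.$$
For the first inequality, a fixed pair exceeding the threshold at level $dg$ shares $c_d$ with probability at most $e^{-4L}$, by (A.1). Take a union bound over pairs and levels. For the second, apply Lemma 2 and (A.1) to $t_\ell(x)$ and $t'_\ell(x)$ at each level.

The triangle inequality and (A.8) now give $\|b(w)-b(\tilde w)\|^2\le784L\,2^{-\ell^*}$. Thus the conditional expectation of $\zeta^2$ is at most $CL^72^{-j}$.

Finally, take $j=j^*$. On the exceptional events, and when $j^*=-1$, use $\zeta\le1$. By (A.7), $\mathbb E\zeta^2\le C\varepsilon L^9$. ∎

## B Lower Bounds

### B.1 Background

We use families of nondecreasing functions $q_\theta:[0,1]\to[-1,1]$, indexed by a circle $|\theta|=\rho$ in $\mathbb R^2$, such that
$$\|q_\theta\|\ge\tfrac12,\qquad\|q_\theta-q_{\theta'}\|=|\theta-\theta'|/\sqrt2,\qquad q_{-\theta}(x)=-q_\theta(1-x)\ \text{ a.e.}\tag{B.1}$$
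Put $\omega_\theta=(1+q_\theta\otimes q_\theta)/2$. Then $\omega_{-\theta}$ is the reverse of $\omega_\theta$, so a half circle of parameters is a closed loop of models.

For $m\ge2$, let $\theta^i=\rho(\cos\frac{\pi i}m,\sin\frac{\pi i}m)$ for $0\le i\le m$, and put $\theta^{m+1}=\theta^m=-\theta^0$.

**Lemma 7 (Cost of a loop).** *Let $\delta(F_i,\omega_{\theta^i})=0$ for $0\le i\le m$, and set $F_{m+1}=F_0$. Then*
$$\sum_{i=0}^m\|F_i-F_{i+1}\|^2\ge\frac1{16}\min\Big(\rho^2,\frac1{m+1}\Big).$$
*If $|q_\theta(x)|\ge1/8$ for all $\theta$ and $x$, then $1/(m+1)$ can be replaced by $1/16$.*

*Proof.* For $\|f\|,\|f'\|\ge1/2$, expanding the squares gives
$$\Big\|\frac{f\otimes f-f'\otimes f'}2\Big\|^2\ge\frac18\|f-f'\|^2\|f+f'\|^2\ge\frac1{16}\min_\pm\|f\pm f'\|^2.\tag{B.2}$$
Each $F_i$ is a limit of rearrangements of $\omega_{\theta^i}$. By (B.2), a subsequence of the corresponding rearrangements of $q_{\theta^i}$ converges. Hence $F_i=(1+f_i\otimes f_i)/2$, where $f_i$ has the law of $q_{\theta^i}$. We may take $f_{m+1}=-f_0$.

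Monotone rearrangement decreases $L^2$ distances, so
$$\|f_i+f_{i+1}\|\ge\|q_{\theta^i}-q_{-\theta^{i+1}}\|\ge\rho.$$
By (B.2), the sum in the lemma is at least $\frac1{16}\min(\rho^2,\sum_i\|f_i-f_{i+1}\|^2)$. Since $\|f_0-f_{m+1}\|\ge1$, Cauchy–Schwarz proves the first claim. Under the extra assumption, for almost every $x$ the sequence $f_i(x)$ changes sign through a jump of size at least $1/4$. This proves the second. ∎

### B.2 Proposition 1 proof

Take $\rho=1/8$. On the four quarters of $[0,1]$, let $q_\theta$ have the values
$$-\tfrac34+\theta_1,\qquad-\tfrac14+\theta_2,\qquad\tfrac14+\theta_2,\qquad\tfrac34+\theta_1.$$
This family satisfies (B.1) and $|q_\theta|\ge1/8$. Each $\omega_\theta$ is represented by an $n\times n$ matrix. For $m=\lceil2/\varepsilon\rceil$, consecutive matrices on the loop have GW distance at most $\pi\rho/m\le\varepsilon$.

For every seed, Lemma 7 bounds the sum of squared distances between consecutive outputs below by $2^{-10}$. Some consecutive pair therefore has expected squared distance at least $2^{-10}/(m+1)\ge c\varepsilon$. ∎

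### B.3 Theorem 3 proof: lower bound

Take
$$q_\theta(x)=2x-1+\theta_1\sin\pi x+\theta_2\sin3\pi x,\qquad|\theta|\le1/20.$$
Then $3/2\le q_\theta'\le5/2$, conditions (B.1) hold, and $\omega_\theta\in\mathcal S(2,1/4)$.

The density of $q_\theta(\eta_1)$ on $[-1,1]$ is $1/(q'_\theta\circ q_\theta^{-1})$. It is bounded below and uniformly Lipschitz in $\theta$. The Hellinger distance between two such laws is therefore at most $C|\theta-\theta'|$. The data are generated from $n$ independent variables with this law, by a mechanism that does not depend on $\theta$. Hence the data laws are within $C\sqrt n\,|\theta-\theta'|$ in total variation, whether the nodes form one graph or several.

Choose $m=\lceil n^{1/3}\rceil$ and $\rho=c_0n^{-1/6}$, with $c_0$ small enough that consecutive models have $\mathrm{TV}\le1/2$. Fix the seed and put $F_i=S(\omega_{\theta^i})$. Every estimator satisfies
$$\mathbb E_i\|\hat f-F_i\|^2+\mathbb E_{i+1}\|\hat f-F_{i+1}\|^2\ge\tfrac12(1-\mathrm{TV})\|F_i-F_{i+1}\|^2\ge\tfrac14\|F_i-F_{i+1}\|^2.$$
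Sum over $i$, apply Lemma 7, and average over the seed. The maximal risk is at least
$$\frac c{m+1}\min\Big(\rho^2,\frac1{m+1}\Big)\ge c'n^{-2/3}.\qquad∎$$

## C Estimation Analysis

### C.1 Background

We use three results of Klopp et al. (2017), specialized to dense graphs. Write $\Theta(i,j)=\omega(\eta_i,\eta_j)$.

- **Proposition 2.3.** For $2\le k\le n$, the least squares estimator $\hat\Theta$ with $k$ blocks and entries in $[0,1]$ satisfies $\mathbb E[\|\hat\Theta-\Theta\|^2\mid\Theta]\le C(\beta_k^2+(\log k)/n+k^2/n^2)$. Here $\beta_k$ is the distance from $\Theta$ to the $k$-block matrices. The diagonal contributes at most $1/n$.
- **Proposition 3.4.** For $2\le K\le n$, the minimax risk in $\delta^2$ over graphons with $K$ steps is at least $c\sqrt{K/n}$. The proof is by hypothesis testing and also covers randomized estimators.
- **Corollary 3.6(ii).** Some estimator has $\delta^2$-risk at most $C(\log n)/n$ over $\mathcal P(1,\Lambda)$.

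Write $\check\omega(x,y)=\omega(1-x,1-y)$.

**Lemma 8 (Rigidity).** *For $\omega,\omega'\in\mathcal S(\Lambda,\kappa)$,*
$$\min(\|\omega-\omega'\|,\|\omega-\check\omega'\|)\le C\delta(\omega,\omega').$$

*Proof.* Let $\gamma$ be a coupling of uniform variables $x,y$ with GW cost $s^2$. Regard the rows $a(x)$ of $\omega$ and $b(y)$ of $\omega'$ as elements of $L^2(\gamma)$. Then $\mathbb E_\gamma\|a(x)-b(y)\|^2=s^2$.

Extend $a^{-1}$ to a $(1/\kappa)$-Lipschitz function $h:L^2(\gamma)\to[0,1]$. Put
$$u(y)=h(b(y)),\qquad e(y)=\|b(y)-a(u(y))\|.$$
Both functions are $C$-Lipschitz. Since $|x-u(y)|\le\|a(x)-b(y)\|/\kappa$, we have $\mathbb E_\gamma|x-u(y)|^2\le Cs^2$ and $\|e\|\le Cs$.

If $y_1<y_2$ and $u(y_1)=u(y_2)$, separation gives $\kappa(y_2-y_1)\le e(y_1)+e(y_2)$. Because $e$ is Lipschitz, this implies
$$(y_2-y_1)^3\le C\int_{y_1}^{y_2}e^2.\tag{C.1}$$

After reversing $\omega'$ if necessary, $u$ has a minimizer $y_*$ and a maximizer $y^*$ with $y_*\le y^*$. Let $M(y)=u(y_*)$ for $y\le y_*$, and $M(y)=\max_{[y_*,y]}u$ otherwise.

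Within $[y_*,y^*]$, the set $\{u<M\}$ is a disjoint union of intervals, each having equal values of $u$ at its endpoints. On each interval, $\int(u-M)^2$ is at most $C$ times the cube of its length, so (C.1) applies. The values $u(0)$ and $u(1)$ are also attained in $[y_*,y^*]$. Thus (C.1) gives $y_*^3+(1-y^*)^3\le Cs^2$, which controls the two end intervals. Altogether, $\|u-M\|\le Cs$.

It follows that $\mathbb E_\gamma|x-M(y)|^2\le Cs^2$. Since $M$ is nondecreasing and $x$ is uniform, optimality of the monotone coupling gives $\int(y-M(y))^2dy\le Cs^2$. Hence $\mathbb E_\gamma|x-y|^2\le Cs^2$. The Lipschitz property now yields $\|\omega-\omega'\|\le Cs$. ∎

### C.2 Theorem 2 proof

The lower bound follows from Proposition 3.4 above, because $\|\hat f-S(\omega)\|\ge\delta(\hat f,\omega)$.

**The canonical form.** Let $I_1,\dots,I_K$ be the pieces of $\omega$. Refine them by the grid of mesh $1/q$, and average $\omega$ over the resulting rectangles. This gives a weighted graph $\omega_q$ with at most $K+q$ nodes and uniform error at most $2\Lambda/q$.

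For $2\le q\le q'\le2q$, Theorem 1(a) gives
$$\mathbb E\|S(\omega_q)-S(\omega_{q'})\|^2\le Cq^{-1}\log^6(Kq).$$
The square roots of these bounds are summable over dyadic $q$. Hence $S(\omega_q)$ converges in mean square to a graphon $S(\omega)$, which is almost surely at GW distance zero from $\omega$. Moreover,
$$\mathbb E\|S(\omega_n)-S(\omega)\|^2\le Cn^{-1}\log^6n.$$
Theorem 1(a) also shows that a different choice of pieces, or an equivalent piecewise Lipschitz graphon, gives the same limit.

**The estimator.** Compute $\hat\Theta$ with $k=\min(n,K+\lceil\sqrt n\rceil)$ blocks, and output $S(\hat\Theta)$. Since $\beta_k^2\le C/n$, we have $\mathbb E\|\hat\Theta-\Theta\|^2\le CK(\log n)/n$.

Let $n_a$ count the latent variables in $I_a$, and let $|I_a|$ be its length. Form $\tilde\omega$ from $\omega_n$ by rescaling the total weight of each $I_a$ to $n_a/n$. These two graphs have the same matrix, and their weights satisfy
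$$\mathbb EH^2\le\sum_a\frac{\operatorname{Var}(n_a/n)}{|I_a|}\le\frac Kn.$$

Within each occupied $I_a$, couple the sampled points monotonically to the uniform law. Given $n_a$, the expected squared displacement is at most $|I_a|^2/n_a$, by the moments of uniform order statistics. Weighting by $n_a/n$ and using the Lipschitz condition gives $\mathbb E\,\delta(\Theta,\tilde\omega)^2\le C/n$. Therefore
$$\mathbb E\,\delta(\hat\Theta,\tilde\omega)\le C\sqrt{K(\log n)/n}.$$

Condition on the graph and its latent variables. Apply the GW bound of Theorem 1(a) to $(\hat\Theta,\tilde\omega)$, and its Hellinger bound to $(\tilde\omega,\omega_n)$. In each case, take $\varepsilon$ to be the larger of $1/n$ and the relevant distance; the bound is trivial if this exceeds one. Averaging and using the triangle inequality gives
$$\mathbb E\|S(\hat\Theta)-S(\omega)\|^2\le C\sqrt{K/n}\,\log^7n.\qquad∎$$

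### C.3 Theorem 3 proof: upper bound

**The canonical form.** For an angle $\alpha$, let
$$\varphi_\alpha(x)=2\operatorname{dist}\big(x+\tfrac\alpha{2\pi},\mathbb Z\big).$$
This map preserves Lebesgue measure, is $2$-Lipschitz in $x$, and is $(1/\pi)$-Lipschitz in $\alpha$. It also satisfies $\varphi_{\alpha+\pi}=1-\varphi_\alpha$.

Let the seed consist of two independent Gaussian white noises $g_1,g_2$ on $[0,1]^2$. Put $\rho=n^{-1/6}\sqrt{\log n}$, and define
$$z(\omega)=g_1(\omega-\check\omega)+\mathrm i\,g_2(\omega-\check\omega),\qquad\alpha(z)=\arg\sqrt{z^2+\rho^2},\qquad S(\omega)=\omega^{\varphi_{\alpha(z(\omega))}}.$$
We use the branch $z\sqrt{1+\rho^2/z^2}$, which is odd and continuous off the cut $[-\mathrm i\rho,\mathrm i\rho]$. On the cut, use either one-sided limit.

Reversal changes the sign of $z$ and adds $\pi$ to $\alpha$, so $S(\check\omega)=S(\omega)$ almost surely. By Lemma 8, $S$ is a canonical form on $\mathcal S(\Lambda,\kappa)$. Its values are $2\Lambda$-Lipschitz in each variable.

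**Stability.** Let $\omega,\omega'$ belong to the class, with $\|\omega-\omega'\|\le d$ and $d\ge n^{-1/2}$. Write $z=z(\omega)$, $z'=z(\omega')$, and
$$r=\|\omega-\check\omega\|,\qquad s=4d\sqrt{\log n},\qquad D=\min_\pm|z\pm\mathrm i\rho|.$$
With probability at least $1-n^{-2}$, we have $|z-z'|\le s$. On this event, the identity
$$2\alpha(z)\equiv\arg(z-\mathrm i\rho)+\arg(z+\mathrm i\rho)\pmod{2\pi}$$
shows that $\alpha(z)$ and $\alpha(z')$ are within $C\min(1,s/D)$ modulo $\pi$. The same holds modulo $2\pi$ unless the segment $[z,z']$ meets the cut. Adding $\pi$ to $\alpha$ changes $\omega^{\varphi_\alpha}$ by exactly $r$ in norm. Thus
$$\|S(\omega)-S(\omega')\|\le d+C\min(1,s/D)+r\,\mathbf 1\{z\text{ is within }s\text{ of the cut}\}.$$

If $r>0$, the density of $z$ is $(2\pi r^2)^{-1}e^{-|z|^2/(2r^2)}$. The last term therefore has second moment at most $Cs(\rho+s)$. On $\{D\le\rho/2\}$, we have $|z|\ge\rho/2$, so the density is at most $C/\rho^2$, whatever the value of $r$. Integrating in polar coordinates around $\pm\mathrm i\rho$ gives
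$$\mathbb E\min(1,s^2/D^2)\le C(s/\rho)^2\log n.$$
If $r=0$, then $D=\rho$, and both bounds are immediate. Consequently,
$$\mathbb E\|S(\omega)-S(\omega')\|^2\le C\Big(\frac{d^2\log^2n}{\rho^2}+d\rho\sqrt{\log n}+d^2\log n\Big).\tag{C.2}$$

**The estimator.** The class $\mathcal S(\Lambda,\kappa)$ is compact in the uniform norm. Let $\hat\omega$ be a member closest in $\delta$ to the estimator of Corollary 3.6(ii), and output $S(\hat\omega)$. By Lemma 8,
$$d=\max\big\{n^{-1/2},\ \min(\|\hat\omega-\omega\|,\|\hat\omega-\check\omega\|)\big\}$$
satisfies $\mathbb Ed^2\le C(\log n)/n$. Since $S(\check\omega)=S(\omega)$, we may apply (C.2) conditionally on the data. Averaging gives
$$\mathbb E\|S(\hat\omega)-S(\omega)\|^2\le Cn^{-2/3}\log^2n.\qquad∎$$
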